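# STRONGLY APPROXIMABLE FIXED POINTS AND THE HYBRID METHOD IN SEPARABLE HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be a bounded closed convex set in a separable real Hilbert space, and let $F$ be the common fixed point set of a family of mappings of $C$ satisfying the conditions of Nakajo, Shimoji and Takahashi. We ask for a point of $F$ with a prescribed property relative to $F$. We prove that some deterministic algorithm converges strongly to such a point for every such family if and only if the point can be chosen continuously along decreasing sequences of convex sets. The half-spaces produced by the hybrid method then suffice to find it. In dimension at least three, we determine all everywhere defined maximal monotone operators whose variational inequalities, over fixed point sets contained in a given ball, can be solved by a weakly or a strongly convergent deterministic algorithm. For a nonzero bounded linear monotone operator, the respective conditions are strict and strong monotonicity.

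*Key words and phrases*: Strong convergence, Hybrid method, Shrinking projection method, Nonexpansive, Variational inequality, Hierarchical fixed point problem.

## 1. Introduction

In what follows, $H$ is a separable real Hilbert space with inner product $(\cdot,\cdot)$, the set $C\subset H$ is nonempty, closed and convex, and sequences are indexed from $0$. We write $F(T)$ for the fixed point set of $T$ and $P_K$ for the metric projection onto $K$. Fix $a\in(-1,1]$. We call a family $\{T_n\}$ of self-mappings of $C$ *admissible* if $F=\bigcap_n F(T_n)\neq\emptyset$ and

(I) $\|T_nx-z\|^2\le\|x-z\|^2-a\|x-T_nx\|^2$ for all $n$, $x\in C$ and $z\in F(T_n)$;

(II) if $\{z_n\}\subset C$ is bounded and $\|z_n-T_nz_n\|\to0$, then every weak cluster point of $\{z_n\}$ lies in $F$.

Building on Haugazeau [10], Solodov and Svaiter [21], Bauschke and Combettes [1] and Nakajo and Takahashi [16], Nakajo, Shimoji and Takahashi [15] proved that the hybrid method

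$$
(1)\qquad\begin{cases}
x_0=u\in C,\\
y_n=T_nx_n,\\
C_n=\{z\in C\mid \|y_n-z\|^2\le\|x_n-z\|^2-a\|x_n-y_n\|^2\},\\
Q_n=\{z\in C\mid (x_n-z,u-x_n)\ge0\},\\
x_{n+1}=P_{C_n\cap Q_n}u
\end{cases}
$$

converges strongly to $P_Fu$ for every admissible family. Halpern's iteration [9] and the shrinking projection method of Takahashi, Takeuchi and Kubota [22] have the same limit.

Other points of $F$ have also been approximated. Combettes [7] treated minimizers of uniformly convex functions, and Yamada [24] treated variational inequalities of strongly monotone Lipschitz operators. For merely monotone operators, the results take a weaker form. Moudafi and Maingé [14] used two successive limits, Maingé and Moudafi [13] assumed an error bound, and Ogura and Yamada [20] proved, in finite dimension, that the distance to the solution set tends to zero. On the other hand, counterexamples such as [3, 6, 11] concern particular algorithms.

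These results lead us to ask which points of $F$ can be approximated by any deterministic algorithm at all, and whether some algorithm can reach more than hybrid methods do. We obtain the following answers.

- For bounded $C$, a requirement on a point of $F$ can be met in the strong limit, for all admissible families, exactly when it has a selection that is continuous along decreasing sequences of sets. It is then met by applying that selection to intersections of the sets $Q_n$ of (1), taken from a dense sequence of starting points (Theorem 3.1).
- If an iteration evaluates the mappings only at its iterates, and has for every admissible family a strong limit in $F$ depending only on $F$, then a shrinking hybrid method has the same limit (Theorem 3.2). For a single mapping in infinite dimension, symmetry about $u$ forces such a limit to be $P_Fu$ (Theorem 3.3).
- If $\dim H\ge3$ and $A$ is an everywhere defined maximal monotone operator, two explicit conditions decide whether its variational inequality over fixed point sets in a given ball can be solved by a weakly or strongly convergent algorithm (Theorem 3.4). In particular, the hierarchical fixed point problem of [14] has in general no convergent deterministic algorithm.

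These are results on existence, and we make no claim about efficiency.

The closest earlier work known to us is Neumann's [19]. He identified the fixed point sets of computable nonexpansive mappings with convex sets described from the outside, and classified the problem of finding some fixed point. Here the requirement on the point is arbitrary, and algorithms may use exact values in a discontinuous and noncomputable way. Lemma 2.4 adapts the locking sequences of learning theory, due to Blum and Blum [4] and Fulk [8]. Lemma 2.6 constructs a resisting oracle in the sense of Nemirovsky and Yudin [18]. The idea of deriving convergence of a shrinking method from convergence of its sets is taken from Kimura and Takahashi [12].

## 2. Preliminaries and Lemmas

The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence. Let $\mathcal K(C)$ be the class of nonempty closed convex subsets of $C$. For members of this class, $K_n\downarrow F$ means that $K_{n+1}\subset K_n$ for all $n$ and $\bigcap_nK_n=F$.

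A *problem* on $C$ is an arbitrary map $\Phi$ which assigns a set $\Phi(F)\subset F$ to each $F\in\mathcal K(C)$. A *selection* of $\Phi$ is a map $s$ with $s(F)\in\Phi(F)$. We say that $s$ is

- *continuous from above* if $K_n\downarrow F$ implies $s(K_n)\to s(F)$;
- *consistent* if $s(G)\in F\subset G$ implies $s(F)=s(G)$.

Consistency is Nash's independence of irrelevant alternatives [17].

The map $F\mapsto P_Fu$ is clearly consistent. It is also continuous from above. Indeed, the points $p_n=P_{K_n}u$ satisfy $\|p_n-u\|\le d(u,F)$ and
$$\|p_m-p_n\|^2\le\|p_m-u\|^2-\|p_n-u\|^2\qquad(m\ge n).$$
So they converge to a point of $F$, which must be $P_Fu$.

If $K_n\downarrow F$, then $\{P_{K_n}\}$ is admissible: (I) holds because projections are firmly nonexpansive, and (II) holds because $d(z_n,K_m)\le d(z_n,K_n)$ for $n\ge m$. By the demiclosedness principle, a single nonexpansive mapping with a fixed point forms a constant admissible family with $a=0$.

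We use three notions of deterministic algorithm. The maps occurring in them are completely arbitrary.

- A *method* produces from a family $\{T_n\}$ the points $w_n=M_n(T_0,\dots,T_{n-1})\in H$. Thus it may know the first $n$ mappings entirely.
- An *iteration* produces $x_n=I_n(T_0x_0,\dots,T_{n-1}x_{n-1})\in C$.
- A *black-box method* on $H$ assigns to each finite sequence $(y_0,\dots,y_{m-1})$ in $H$ a query $q_m\in H$ and an output $w_m\in H$. It is run on a mapping $T:H\to H$ by giving it the answers $y_m=Tq_m$.

Algorithms which use finitely many mappings or evaluations per step are included among methods or black-box methods by repeating outputs.

The first lemma is [15, Theorem 3.1 (i), (iii)] with $a_n=a$ and $\varepsilon_n=0$. The inclusion is contained in the proof given there.

**Lemma 2.1.** *For an admissible family, the sequence (1) is well defined, $F\subset Q_n$ for all $n$, and $x_n\to P_Fu$.*

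Fix a dense sequence $\{u_i\}$ in $C$. Let $x_n^i$ and $Q_n^i$ be generated by (1) with $u=u_i$, and put
$$(2)\qquad D_n=\bigcap_{i,k\le n}Q_k^i .$$
This set is determined by finitely many values of $T_0,\dots,T_{n-1}$.

**Lemma 2.2.** *For an admissible family, $D_n\downarrow F$.*

*Proof.* We have $F\subset D_{n+1}\subset D_n$. Let $z\in\bigcap_nD_n$. From $z\in Q_k^i$ we get $\|u_i-x_k^i\|\le\|u_i-z\|$. Letting $k\to\infty$ gives $d(u_i,F)\le\|u_i-z\|$ for every $i$. Since $u_i$ can be taken arbitrarily close to $z$, we obtain $z\in F$. ∎

Let $\mathcal L$ be the countable set of functions $\ell(x)=(x,v)-r$, where $v$ runs through a fixed countable dense subset of $H$ and $r$ is rational. For a bounded $F\in\mathcal K(H)$, put
$$\mathcal L_F=\{\ell\in\mathcal L\mid \ell<0\text{ on }F\}.$$

**Lemma 2.3.** *For bounded sets in $\mathcal K(H)$:*

(i) *if $x\notin F$, then $\ell(x)>0$ for some $\ell\in\mathcal L_F$;*

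(ii) *if $K_n\downarrow F$, then the sets $\mathcal L_{K_n}$ increase and their union is $\mathcal L_F$.*

*Proof.* (i) The inequality $\sup_{z\in F}(z,v)<(x,v)$ holds for $v=x-P_Fx$. As $F$ is bounded, it holds for all nearby $v$. Choose such a $v$ in the dense set, and a rational $r$ strictly between the two sides.

(ii) Clearly $\mathcal L_{K_n}\subset\mathcal L_{K_{n+1}}\subset\mathcal L_F$. If $\ell\in\mathcal L_F$, the weakly compact sets $K_n\cap\{\ell\ge0\}$ decrease to the empty set. Hence one of them is empty. ∎

A *word* is a finite sequence in $\mathcal L$, and an *$F$-word* is one with all its letters in $\mathcal L_F$. A *description* of $F$ is an infinite sequence whose set of terms is $\mathcal L_F$. A *rule* is a map $\rho$ from words into $H$.

The limit of a rule may depend on the description which it reads. The next lemma removes this dependence and gains continuity at the same time.

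**Lemma 2.4.** *Let $\mathcal K$ be a class of bounded members of $\mathcal K(H)$, and let $\Phi(F)\subset F$ for $F\in\mathcal K$. Let $\rho$ be a rule such that $\rho(\ell_0,\dots,\ell_{n-1})$ converges strongly to a point of $\Phi(F)$ for every description $\{\ell_n\}$ of every $F\in\mathcal K$. Then there are a selection $s$ of $\Phi$ on $\mathcal K$ and maps $s_k:\mathcal K\to H$ such that*

(i) *$\|s_k(F)-s(F)\|\le2^{-k}$ for all $k$ and $F$;*

(ii) *if $K_n\downarrow F$ within $\mathcal K$, then, for each $k$, $s_k(K_n)=s_k(F)$ for all large $n$.*

*In particular, $s$ is continuous from above on $\mathcal K$.*

*Proof.* Call an $F$-word $\sigma$ *$k$-locked for $F$* if $\|\rho(\tau)-\rho(\sigma)\|\le2^{-k}$ for every $F$-word $\tau$ extending $\sigma$.

Every $F$-word has a $k$-locked extension. Otherwise, starting from that word, we could alternate two operations forever: extend the current $F$-word so that $\rho$ moves by more than $2^{-k}$, and append the next element in an enumeration of $\mathcal L_F$. This would give a description of $F$ along which $\rho$ is not Cauchy.

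Fix an enumeration of all words and an enumeration $l_0,l_1,\dots$ of $\mathcal L$. Let $\sigma_{-1}(F)$ be the empty word. Let $\sigma_k(F)$ be the first word which

(a) is an $F$-word properly extending $\sigma_{k-1}(F)$;

(b) contains $l_k$ if $l_k\in\mathcal L_F$;

(c) is $k$-locked for $F$.

It exists by the preceding paragraph. By (a) and (b), the words $\sigma_k(F)$ are initial segments of one description of $F$. Let $s(F)\in\Phi(F)$ be the limit of $\rho$ along it, and put $s_k(F)=\rho(\sigma_k(F))$. Then (c) gives (i).

Let $K_n\downarrow F$. We show by induction on $k$ that $\sigma_k(K_n)=\sigma_k(F)$ for large $n$. This is trivial for $k=-1$. Assume it for $k-1$, and fix a word $\sigma$. By Lemma 2.3 (ii), each of (a) and (b) has the same truth value for $K_n$ as for $F$ when $n$ is large.

Suppose that $\sigma$ is an $F$-word. If it is $k$-locked for $F$, then it is $k$-locked for $K_n$ for large $n$, because every $K_n$-word is an $F$-word. If it is not, a word $\tau$ witnessing this is a $K_n$-word for large $n$, and so $\sigma$ is not $k$-locked for $K_n$.

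Applying these facts to $\sigma_k(F)$ and to the finitely many words preceding it completes the induction. This proves (ii). Finally, (i) and (ii) give $\limsup_n\|s(K_n)-s(F)\|\le2^{1-k}$ for every $k$. ∎

Let $\Gamma$ be the set of convex $1$-Lipschitz functions $g:H\to[0,\infty)$. For $g\in\Gamma$, let $J_gx$ be the unique minimizer of $y\mapsto g(y)^2+\|y-x\|^2$. This is the proximal mapping of $g^2/2$. It is firmly nonexpansive, and $F(J_g)=g^{-1}(0)$ whenever $g$ has a zero.

**Lemma 2.5.** *Let $g,g'\in\Gamma$ and $x\in H$.*

(i) *If $g(x)>0$, then $g(J_gx)>0$.*

(ii) *If $g'\ge g$ and $g'(J_gx)=g(J_gx)$, then $J_{g'}x=J_gx$.*

*Proof.* (i) Let $g(y)=0$, so that $y\neq x$. The function to be minimized has the value $\|x-y\|^2$ at $y$. At $y+t(x-y)$ its value is at most $\{t^2+(1-t)^2\}\|x-y\|^2$, which is smaller for $0<t<1$. So $y\ne J_gx$.

(ii) Replacing $g$ by $g'$ lowers no value of the function to be minimized, and leaves its value at $J_gx$ unchanged. ∎

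We can now convert a black-box method into a rule.

**Lemma 2.6.** *For each black-box method on $H$ there is a countable set $\Omega\subset H$ such that, for every $S\subset\Omega$, some rule $\rho$ has the following property. If $F\in\mathcal K(H)$ is bounded, $F\cap\Omega=S$ and $\{\ell_n\}$ is a description of $F$, then there is $g\in\Gamma$ with $g^{-1}(0)=F$ for which the run on $J_g$ has all its queries in $\Omega$ and satisfies*
$$\rho(\ell_0,\dots,\ell_{n-1})=w_{m_n}\quad\text{with } m_n\to\infty .$$

*Proof.* Let $\Gamma_0$ be the countable set of those members of $\Gamma$ which are maxima of $0$ and finitely many positive rational multiples of elements of $\mathcal L$. Let $\Omega$ consist of all queries that can arise when each earlier answer has the form $y_m=J_gq_m$, with $g\in\Gamma_0$ depending on $m$. This set is countable.

The rule keeps a function $g_n\in\Gamma_0$ and a partial run in which $m_n$ queries have been answered. Its value after $n$ letters is $w_{m_n}$. It starts with $g_0=0$ and $m_0=0$.

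On reading $\ell_n$, it takes the largest $\delta_n\in\{1,\frac12,\frac14,\dots\}$ such that $\delta_n\ell_n$ is $1$-Lipschitz, $\delta_n\ell_n(0)\le1$, and
$$(3)\qquad \delta_n\ell_n(y_m)\le g_n(y_m)\quad\text{for all } m<m_n\text{ with } g_n(y_m)>0 .$$
It puts $g_{n+1}=\max\{g_n,\delta_n\ell_n\}$ and examines the pending query $q=q_{m_n}$. If $q\in S$ or $g_{n+1}(q)>0$, it answers $J_{g_{n+1}}q$ and sets $m_{n+1}=m_n+1$. Otherwise it sets $m_{n+1}=m_n$.

Let $F$ and $\{\ell_n\}$ be as in the statement. Then $g=\sup_ng_n$ belongs to $\Gamma$, and $g^{-1}(0)=F$ by Lemma 2.3 (i). Every query lies in $\Omega$, so it either belongs to $S$ or lies outside $F$. In both cases it is eventually answered. Hence $m_n\to\infty$.

It remains to check that $y_m=J_gq_m$. If $q_m\in S$, both sides equal $q_m$. Otherwise $y_m=J_{g_{n+1}}q_m$ for some $n$ with $g_{n+1}(q_m)>0$. Then $g_{n+1}(y_m)>0$ by Lemma 2.5 (i), and (3) at the later steps gives $g(y_m)=g_{n+1}(y_m)$. Lemma 2.5 (ii) now applies. ∎

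For an operator $A:H\to2^H$, put
$$VI(F,A)=\{x\in F\mid \text{some }\xi\in Ax\text{ satisfies }(\xi,y-x)\ge0\text{ for all }y\in F\}.$$
The next facts are standard; see [2, Chapters 20, 21 and 25]. Part (ii) holds because the sum of $A$ and the normal cone operator of $F$ is maximal monotone and has bounded domain.

**Lemma 2.7.** *Let $A$ be maximal monotone with domain $H$.*

(i) *$A$ is locally bounded, and $Ax$ and $A^{-1}0$ are closed and convex. If $x_n\to x$, $\xi_n\in Ax_n$ and $\xi_n\rightharpoonup\xi$, then $\xi\in Ax$.*

(ii) *For bounded $F\in\mathcal K(H)$, the set $VI(F,A)$ is nonempty, closed and convex. A point $x\in F$ belongs to it if and only if*
$$(4)\qquad(\eta,y-x)\ge0\quad\text{for all }y\in F\text{ and }\eta\in Ay .$$

## 3. Strong Convergence Theorems

A method *solves* $\Phi$ for a family $\{T_n\}$ if its outputs converge strongly to a point of $\Phi(F)$, where $F=\bigcap_nF(T_n)$. Our main theorem assumes nothing about $\Phi$.

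**Theorem 3.1.** *Let $C$ be bounded and let $\Phi$ be a problem on $C$. The following are equivalent:*

(i) *some method solves $\Phi$ for every admissible family;*

(ii) *some method solves $\Phi$ for every family $\{P_{K_n}\}$ with $K_n\downarrow F$ in $\mathcal K(C)$;*

(iii) *some black-box method on $H\times\mathbf R$ has outputs converging strongly to a point of $\Phi(F)\times\{c\}$ for every nonexpansive $T$ with $F(T)=F\times\{c\}$, where $F\in\mathcal K(C)$ and $c\in[0,1]$;*

(iv) *$\Phi$ has a selection which is continuous from above.*

*If $s$ is any such selection and $D_n$ is given by (2), then $s(D_n)\to s(F)$ for every admissible family.*

*Moreover, under these conditions, for each $\varepsilon>0$ there is a map $i:\mathcal K(C)\to\{0,1,\dots\}$ such that, for every admissible family, $i(D_n)$ is eventually constant and $x_n^{i(D_n)}$ converges strongly to a point of $F$ within $\varepsilon$ of $\Phi(F)$.*

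The last assertion says that every solvable problem is solved to any prescribed accuracy by (1) itself, with finitely many changes of the point $u$.

*Proof.* If $s$ is as in (iv), then $s(D_n)\to s(F)$ by Lemma 2.2. So (iv) implies (i), and (i) clearly implies (ii).

(ii)⇒(iv). Given a word $(\ell_0,\dots,\ell_{n-1})$, put $K_j=\{x\in C\mid\ell_0(x)\le0,\dots,\ell_j(x)\le0\}$ and
$$\rho(\ell_0,\dots,\ell_{n-1})=M_n(P_{K_0},\dots,P_{K_{n-1}}),$$
with the value $0$ if some $K_j$ is empty. For a description of $F\in\mathcal K(C)$, Lemma 2.3 (i) gives $K_j\downarrow F$. Hence Lemma 2.4 applies with $\mathcal K=\mathcal K(C)$.

(iv)⇒(iii). Apply Lemma 2.2, with $a=0$, to $T$ on the whole space $H\times\mathbf R$, and intersect the resulting sets with $C\times[0,1]$. We get weakly compact convex sets decreasing to $F\times\{c\}$, each determined by finitely many values of $T$. Let $K_n\subset H$ and $E_n\subset\mathbf R$ be their images under the coordinate projections. By weak compactness, these are closed, $K_n\downarrow F$ and $E_n\downarrow\{c\}$. So $(s(K_n),\min E_n)\to(s(F),c)$.

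(iii)⇒(iv). Take $\Omega\subset H\times\mathbf R$ from Lemma 2.6. Choose $c\in[0,1]$ which is not the second coordinate of a point of $\Omega$. Then every set $F\times\{c\}$ misses $\Omega$. Apply Lemma 2.4 to the rule belonging to $S=\emptyset$ and to the class $\{F\times\{c\}\mid F\in\mathcal K(C)\}$. The first coordinate of the resulting selection satisfies (iv).

For the last assertion, take $s$ and $s_k$ from the proof of (ii)⇒(iv), with $3\cdot2^{-k}\le\varepsilon$. Let $i(F)$ be the least $i$ with $\|u_i-s_k(F)\|<2^{1-k}$. It exists because $s(F)\in C$. By Lemmas 2.2 and 2.4 (ii), $i(D_n)=i(F)$ for large $n$. So $x_n^{i(D_n)}\to P_Fu_{i(F)}$, and
$$\|P_Fu_{i(F)}-s(F)\|\le\|u_{i(F)}-s(F)\|\le\varepsilon. \qquad∎$$

The extra variable in (iii) cannot be omitted in general. Let $C$ be a disc in $\mathbf R^2$ with interior points $u\ne v$. Let $\Phi(F)=\{P_Fu\}$ if $F$ has interior, and $\Phi(F)=\{P_Fv\}$ otherwise. Rectangles decreasing to the segment $[u,v]$ show that (iv) fails. Yet a black-box method on $\mathbf R^2$ can run (1) from both points while it searches a dense sequence for three noncollinear fixed points. Theorems 3.3 and 3.4 will need no extra variable.

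For iterations, a single shrinking scheme is enough. The choice $s(F)=P_Fu$ in the next theorem gives the method of [22].

**Theorem 3.2.** *Let $C$ be bounded or not, and let $s(F)\in F$ for every $F\in\mathcal K(C)$. The following are equivalent:*

(i) *some iteration converges strongly to $s(F)$ for every admissible family;*

(ii) *$s$ is consistent and continuous from above;*

(iii) *for every admissible family, $x_n\to s(F)$, where*
$$
(5)\qquad\begin{cases}
C_0=C,\\
x_n=s(C_n),\quad y_n=T_nx_n,\\
C_{n+1}=\{z\in C_n\mid\|y_n-z\|^2\le\|x_n-z\|^2-a\|x_n-y_n\|^2\}.
\end{cases}
$$

*Proof.* (ii)⇒(iii). The inequality in (5) is equivalent to
$$(1+a)\|x_n-y_n\|^2\le2(x_n-y_n,x_n-z).$$
So the sets $C_n$ are closed and convex, and they contain $F$ by (I). Put $G=\bigcap_nC_n$. Then $x_n\to s(G)$. Taking $z=x_{n+1}$ gives $(1+a)\|x_n-y_n\|\le2\|x_n-x_{n+1}\|\to0$. By (II), $s(G)\in F$. Consistency yields $s(G)=s(F)$.

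(iii)⇒(i) holds because (5) is an iteration.

(i)⇒(ii). Let $K_j\downarrow F$. We choose $0=n_{-1}<n_0<n_1<\cdots$ inductively, putting $T_n=P_{K_j}$ for $n_{j-1}\le n<n_j$, so that
$$\|x_{n_j}-s(K_j)\|\le2^{-j}.$$
This is possible, since using $P_{K_j}$ forever from step $n_{j-1}$ would give an admissible family with common fixed point set $K_j$. The family finally obtained is admissible and has common fixed point set $F$. So $x_n\to s(F)$, and therefore $s(K_j)\to s(F)$.

Next let $p=s(G)\in F\subset G$. Run the iteration on the constant family $P_G$. Then $x_n\to p$ and $y_n=P_Gx_n\to p$. Put
$$K_n=\overline{\mathrm{co}}\,\big(F\cup\{y_j\mid j\ge n\}\big).$$
Every point of $K_n$ is within $\sup_{j\ge n}\|y_j-p\|$ of $F$, so $K_n\downarrow F$. Since $y_n\in K_n\subset G$, we have $P_{K_n}x_n=y_n$. Hence the run on $\{P_{K_n}\}$ is the same sequence $\{x_n\}$, and $s(F)=p$. ∎

The next theorem explains why the methods of [9, 15, 22] share their limit. Its symmetry assumption is automatic when the formulas of a method involve only $u$, the values of $T$ and the geometry of $H$.

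**Theorem 3.3.** *Let $\dim H=\infty$ and $u\in H$. Suppose that, for every firmly nonexpansive $T:H\to H$ with a fixed point, the queries of a black-box method converge strongly to a point $s(F(T))\in F(T)$ depending only on $F(T)$. Suppose also that $s(UF)=Us(F)$ for every surjective isometry $U$ with $Uu=u$. Then $s(F)=P_Fu$ for all $F\in\mathcal K(H)$.*

*Proof.* We may take $u=0$.

*Step 1.* Let $g\in\Gamma$ have zero set $G\ne\emptyset$, and let $q_n$ be the queries of the run on $J_g$. Let $F\in\mathcal K(G)$ contain $p=s(G)$ and every $q_n$ which lies in $G$. We claim that $s(F)=p$.

We have $y_n=J_gq_n\to p$. For each $k$, only finitely many $n$ satisfy $d(y_n,F)>2^{-k}$. For those $n$ we have $q_n\notin G$, and so $g(y_n)>0$ by Lemma 2.5 (i). Hence there is $\delta_k\in(0,1]$ with $\delta_k(d(y_n,F)-2^{-k})\le g(y_n)$ for all $n$. The function
$$g'=\max\Big\{g,\ \sup_k\delta_k\big(d(\cdot,F)-2^{-k}\big)\Big\}$$
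belongs to $\Gamma$, has zero set $F$ and agrees with $g$ at each $y_n$. By Lemma 2.5 (ii), the runs on $J_g$ and $J_{g'}$ coincide. This proves the claim.

*Step 2.* Let $G\in\mathcal K(H)$, $p=s(G)$ and $y\in G$. We claim that
$$(6)\qquad s([p,y])=p\quad\text{if } 0\notin G\text{ or }0\in\{p,y\}.$$
Run the method on $J_g$ with $g=d(\cdot,G)$. Let $K$ be the closed convex hull of $p$, $y$ and the queries lying in $G$. Since the queries converge, $K$ is compact. By Step 1, $s(K)=p$.

Take $\Omega$ from Lemma 2.6. The orthogonal group of $H$ is complete in the operator norm. For $q\neq0$, its subset $\{U\mid q\in UK\}$ is closed. This subset has empty interior. Indeed, as $K$ is compact and $\dim H=\infty$, there are points $q'\notin K$ of norm $\|q\|$ arbitrarily near $U^{-1}q$, and we can compose $U$ with a small rotation taking $q'$ to $U^{-1}q$. By Baire's theorem, some orthogonal $U$ satisfies $UK\cap\Omega\subset\{0\}$.

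Lemma 2.6 gives a member of $\Gamma$ with zero set $UK$ whose run has all its queries in $\Omega$. The only possible query in $UK$ is therefore $0$. If it occurs, then $0\in G$, and so $0\in U[p,y]$ by the assumption in (6). Step 1 yields $s(U[p,y])=s(UK)=Up$, which proves (6).

*Step 3.* Let $F\in\mathcal K(H)$, $p=s(F)$ and $z=P_F0$. Taking $U=-I$ shows that $s(H)=0$. If $z=0$, applying (6) to $F$ and to $H$ gives $p=s([0,p])=0$.

Let $z\ne0$, and put $G=\{x\mid(x,z)\ge\|z\|^2\}\supset F$. The reflection in the line $\mathbf Rz$ preserves $G$, so $s(G)=tz$ with $t\ge1$. If $t>1$, there is $z'\neq z$ with $\|z'\|=\|z\|$ and $tz'\in G$. Then $s([tz,tz'])=tz$ by (6). This is impossible, because the reflection exchanging $z$ and $z'$ preserves this segment. Hence $s(G)=z$. Applying (6) to $F$ and to $G$ gives $p=s([z,p])=z$. ∎

We turn to variational inequalities over fixed point sets. Call $A$ *weakly (strongly) solvable* if, for every closed ball $B$, some black-box method on $H$ has outputs converging weakly (strongly) to a point of $VI(F(T),A)$ for every nonexpansive $T:H\to H$ with $\emptyset\neq F(T)\subset B$. The method may depend on $A$ and $B$ in any way. Consider two conditions:

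**(A1)** if $x\ne y$, $\xi\in Ax$, $\eta\in Ay$ and $(\xi,y-x)=(\eta,y-x)=0$, then $0\in Ax$;

**(A2)** if $x_n\rightharpoonup x$, $\xi_n\in Ax_n$ and $(\xi_n,x_n-x)<0$ for all $n$, then $x_n\to x$.

The first weakens strict monotonicity, and the second weakens Browder's condition $(S)_+$ [5]. They mark exactly how far the strong monotonicity assumed in [24] can be relaxed.

**Theorem 3.4.** *Let $\dim H\ge3$ and let $A$ be maximal monotone with domain $H$.*

(i) *$A$ is weakly solvable if and only if (A1) holds.*

(ii) *$A$ is strongly solvable if and only if (A1) and (A2) hold.*

(iii) *If (A1) and (A2) hold, $C$ is bounded and $u\in H$, then (5) with $s(K)=P_{VI(K,A)}u$ converges strongly to $P_{VI(F,A)}u$ for every admissible family.*

*Proof.* Put $Z=A^{-1}0$.

*Sufficiency and (iii).* Assume (A1), and define $s$ on bounded sets as in (iii). Let $x\neq y$ belong to $VI(F,A)$, with corresponding $\xi\in Ax$ and $\eta\in Ay$. Then
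$$0\le(\xi,y-x)\le(\eta,y-x)\le0,$$
so $x,y\in Z$ by (A1). Thus $VI(F,A)=F\cap Z$ if $F$ meets $Z$, and $VI(F,A)$ is a single point otherwise.

If $p=s(G)\in F\subset G$, then $p\in VI(F,A)$. Either $p\notin Z$ and $p$ is the only solution on $F$, or $p=P_{G\cap Z}u=P_{F\cap Z}u$. So $s$ is consistent.

Let $K_n\downarrow F$ be bounded sets, and put $x_n=s(K_n)$ and $x=s(F)$. If $F$ meets $Z$, then $x_n=P_{K_n\cap Z}u\to P_{F\cap Z}u=x$.

Suppose that $F\cap Z=\emptyset$. Each weak cluster point of $\{x_n\}$ lies in $F$ and satisfies (4), so $x_n\rightharpoonup x$. Since $Z$ is weakly closed, $x_n\notin Z$ for large $n$. For such $n$ with $x_n\ne x$, choose $\xi_n\in Ax_n$ with $(\xi_n,x_n-x)\le0$. Put $m_n=(x+x_n)/2$ and take $\eta_n\in Am_n$. Monotonicity gives
$$(\eta_n,x_n-x)\le(\xi_n,x_n-x)\le0 .$$
If the left side were zero, (A1) for the pair $x_n,m_n$ would give $x_n\in Z$. Hence $(\eta_n,m_n-x)<0$. If (A2) holds, it follows that $x_n\to x$.

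So $s(K_n)\rightharpoonup s(F)$ under (A1), and $s$ is continuous from above under (A1) and (A2). Theorem 3.2 gives (iii). For the sufficiency in (i) and (ii), apply Lemma 2.2 to $T$ on $H$ with $a=0$, and output $s(D_n\cap B)$.

*Necessity of (A1).* Suppose that $A$ is weakly solvable and that (A1) fails for $x,y$. Put $d=y-x$. By monotonicity, all values of $A$ on the open segment between $x$ and $y$ are orthogonal to $d$. Since $x\notin Z$ and $Z$ is closed, this segment contains a point $z\notin Z$.

By separation, there is $e_0$ with $(\xi,e_0)\le-3$ for all $\xi\in Az$. It is not parallel to $d$. By Lemma 2.7 (i), there is a closed ball $B$ centered at $z$ such that $A(B)$ is bounded and $(\xi,e_0)\le-2$ for all $\xi\in A(B)$. Take the method for $B$, and its set $\Omega$ from Lemma 2.6.

Choose $e_1\notin\operatorname{span}\{d,e_0\}$. The planes $z+\operatorname{span}\{d,e_0+\theta e_1\}$, $\theta\in\mathbf R$, meet one another only in the line $L=z+\mathbf Rd$. As $\Omega$ is countable, we can take $e=e_0+\theta e_1$, with $\theta$ small, and $M\ge1$ so that the plane $\Pi=z+\operatorname{span}\{d,e\}$ satisfies $\Pi\cap\Omega\subset L$ and
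$$(7)\qquad -M\le(\xi,e)\le-1\quad\text{for all }\xi\in A(B).$$
Replace $d$ by a small positive multiple, so that the points $z+td$ with $|t|\le2M+1$ lie in the open segment and in the interior of $B$. Put
$$F=[z-d,z+d],\qquad K_\varepsilon^\pm=\mathrm{co}\,\big(F\cup\{z\pm d+\varepsilon e\}\big).$$
For small $\varepsilon>0$, these triangles lie in $B$ and satisfy $K^\pm_\varepsilon\cap\Omega=F\cap\Omega$. They decrease to $F$ as $\varepsilon\downarrow0$.

We claim that $VI(K_\varepsilon^\pm,A)=\{z\pm d+\varepsilon e\}$. By symmetry, it suffices to treat the sign $+$. Let $p=z+td+he$ be a solution, with corresponding $\xi\in Ap$. Here $|t|\le1$ and $0\le h\le\varepsilon(1+t)/2$. Since $(\xi,e)<0$, we must have $h=\varepsilon(1+t)/2$.

Suppose that $t<1$. Testing with the vertex $z+d+\varepsilon e$ gives $(\xi,d+\frac\varepsilon2e)\ge0$, so $(\xi,d)\ge\varepsilon/2$. Take $\eta\in A(z+(t+2M)d)$. Then $(\eta,d)=0$, and monotonicity and (7) give
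$$0\le(\eta-\xi,\,2Md-he)\le-M\varepsilon+Mh<0 .$$
Hence $t=1$, and the claim follows.

Take the rule of Lemma 2.6 for $S=F\cap\Omega$ and compose it with $P_\Pi$. This projection turns weak convergence into strong convergence and fixes the points of $\Pi$. So Lemma 2.4 applies to the class consisting of $F$ and the triangles. The resulting selection must take at $F$ both of the values $z+d$ and $z-d$, which is absurd.

*Necessity of (A2).* Suppose that $A$ is strongly solvable and that (A2) fails for $x_n$, $\xi_n$ and $x$. Put $d_n=(x_n-x)/2$. Passing to a subsequence, we may assume that $\inf_n\|d_n\|>0$ and that $V=\overline{\operatorname{span}}\{d_n\}$ has infinite codimension. To get the latter, use $d_n\rightharpoonup0$ to arrange that the normalized vectors $v_n$ satisfy $|(v_i,v_j)|\le2^{-i-j-2}$ for $i\ne j$. Then $\|\sum c_iv_i\|^2\ge\frac12\sum c_i^2$, and it suffices to keep the even terms.

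Let $B$ be the ball with center $x$ and radius $1+\sup_n\|d_n\|$. Take the method for $B$ and its set $\Omega$. The linear span of $V\cup(\Omega-x)$ is a countable union of proper closed subspaces. By Baire's theorem, some unit vector $e$ lies outside it.

Put $p_n=x+d_n+t_ne$ with $0<t_n\le2^{-n}$, and take $\eta_n\in Ap_n$. Since $x_n-p_n=d_n-t_ne$, monotonicity gives
$$(\eta_n,p_n-x)\le(\xi_n,d_n-t_ne)+2t_n\|\eta_n\| .$$
As $A$ is bounded near $x+d_n$, we can choose $t_n$ so small that the right side is negative. Put $\gamma_n=\frac12(\eta_n,x-p_n)>0$. Because $p_n\rightharpoonup x$, we may pass to a further subsequence for which
$$(8)\qquad(\eta_k,p_j-p_k)\ge\gamma_k\quad\text{for all } j>k.$$
Define
$$K_k=\Big\{x+\sum_{j\ge k}\lambda_j(p_j-x)\ \Big|\ \lambda_j\ge0,\ \sum_{j\ge k}\lambda_j\le1\Big\}\subset B .$$
Since $p_j-x\rightharpoonup0$, this set is the image of a weak\* compact convex subset of $\ell^1$ under a weak\*-to-weak continuous affine map. So it is closed and convex. For $y\in K_k$ and $v\in H$ we have $|(y-x,v)|\le\sup_{j\ge k}|(p_j-x,v)|$, and hence $K_k\downarrow\{x\}$.

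If a point of $K_k$ lies in $\Omega$, the choice of $e$ forces $\sum\lambda_jt_j=0$, so the point is $x$. Thus $K_k\cap\Omega=\{x\}\cap\Omega$ for every $k$.

For $y\in K_k$ with coefficients $\lambda_j$, (8) gives $(\eta_k,y-p_k)\ge(1-\lambda_k)\gamma_k$. By (4), it follows that $VI(K_k,A)=\{p_k\}$. Lemmas 2.6 and 2.4, applied to the class consisting of $\{x\}$ and the sets $K_k$, now give $p_k\to x$. This contradicts $\inf_n\|d_n\|>0$. ∎

For linear operators, it follows that no deterministic black-box method can dispense with the hypothesis of [24].

**Theorem 3.5.** *Let $\dim H\ge3$ and let $A\neq0$ be a bounded linear monotone operator on $H$.*

(i) *$A$ is weakly solvable if and only if $(Ax,x)>0$ for all $x\ne0$.*

(ii) *$A$ is strongly solvable if and only if there is $c>0$ with $(Ax,x)\ge c\|x\|^2$ for all $x$.*

*Proof.* (i) Under the stated condition, (A1) is vacuous. Conversely, assume (A1), and let $(Ad,d)=0$ with $d\ne0$. Taking $y=x+d$ shows that $(x,A^*d)=0$ implies $Ax=0$. So $A$ has rank at most one, and there is $d'\neq0$ with $A^*d'=0$. The same argument with $d'$ gives $A=0$, which is excluded.

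(ii) Under the stated condition, (A1) holds, and a sequence as in (A2) satisfies
$$c\|x_n-x\|^2\le(Ax_n-Ax,x_n-x)\le-(Ax,x_n-x)\to0 .$$
Conversely, let $A$ be strongly solvable, and suppose that $(Ad_n,d_n)\to0$ for some unit vectors $d_n$. The form $(Ax,x)$ is convex and continuous, hence weakly lower semicontinuous. So $d_n\rightharpoonup0$ by (i). Fix $x$ with $v=Ax\ne0$, and put
$$t_n=|(v+Ad_n,d_n)|^{1/2}+2^{-n},\qquad x_n=x+d_n-t_nv .$$
Then $t_n\to0$, $x_n\rightharpoonup x$ and $x_n\not\to x$. Expanding the inner product gives
$$(Ax_n,x_n-x)=-t_n\big(\|v\|^2+o(1)\big),$$
which is negative for large $n$. This contradicts (A2). ∎

The hierarchical fixed point problem [13, 14] is the case $A=I-S$ with $S$ nonexpansive. When $S$ is the projection onto a line through $0$ and $\dim H\ge3$, Theorem 3.5 shows that no black-box method solves it for every $T$, even weakly. In infinite dimension, a compact, positive, injective $A$ is weakly solvable but not strongly solvable. So the weak-to-strong principle of [1] does not extend to all variational inequalities over fixed point sets, even those with a unique solution.

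Tsukada [23] proved continuity of nearest points with respect to the set under strict convexity and the Kadec–Klee property. Our last theorem shows that these conditions are needed by every black-box method. Recall that a norm $N$ has the Kadec–Klee property if $x_n\rightharpoonup x$ and $N(x_n)\to N(x)$ imply $x_n\to x$. Recall also that $VI(F,\partial N)$ is the set of points of least $N$-norm in $F$.

**Theorem 3.6.** *Let $\dim H\ge3$ and let $N$ be an equivalent norm on $H$. Then $\partial N$ is weakly solvable if and only if $N$ is strictly convex. It is strongly solvable if and only if $N$ is strictly convex and has the Kadec–Klee property.*

*Proof.* The hypothesis of (A1) makes $N$ constant on $[x,y]$, which is impossible for a strictly convex norm. If the unit sphere of $N$ contains a segment, two of its inner points violate (A1). So (A1) is equivalent to strict convexity.

A sequence as in (A2) satisfies $N(x_n)<N(x)$, and hence $N(x_n)\to N(x)$. Thus the Kadec–Klee property implies (A2).

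Conversely, assume (A2), and let $x_n\rightharpoonup x$ and $N(x_n)\to N(x)$. We may suppose that $N(x)=1$. Take $v\in\partial N(x)$, so that $(v,x)=1$ and $(v,\cdot)\le N$. Put
$$\beta_n=|1-(v,x_n)|+|1-N(x_n)|,\quad t_n=2\beta_n+2^{-n},\quad y_n=(1-t_n)x_n,\quad m_n=\tfrac12(x+y_n).$$
Then $t_n\to0$ and $m_n\rightharpoonup x$. For large $n$,
$$N(m_n)-N(y_n)\ge(v,m_n)-N(y_n)\ge\tfrac12t_n-\beta_n>0 .$$
So every $\eta_n\in\partial N(m_n)$ satisfies $(\eta_n,m_n-x)=(\eta_n,y_n-m_n)<0$. By (A2), $m_n\to x$, and hence $x_n\to x$. Theorem 3.4 completes the proof. ∎

For example, in $\mathbf R^d$ with $d\ge3$, no black-box method always converges to a fixed point of least $\ell^1$-norm. In contrast, for bounded $C$, the scheme (5) can find a common fixed point with the fewest nonzero coordinates. List the coordinate subspaces $E_0,E_1,\dots$ in order of nondecreasing dimension, and put $s(K)=P_{K\cap E_j}0$ for the first $j$ with $K\cap E_j\ne\emptyset$. This selection is consistent. If $K_n\downarrow F$, compactness shows that the index $j$ of $K_n$ eventually equals that of $F$. So $s$ is continuous from above, and Theorem 3.2 applies.
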